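# Counterfactual Distributions under Additive Interference: A Short Proof from One Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

RUMI (Shankar, Sinha and Fiterau, 2025) uses one Bernoulli trial on a known network to estimate the outcome distribution under global treatment. Its main guarantee is unbiasedness and pointwise consistency when each conditional distribution function is additive in the neighbours' treatments. We give a short proof, which also covers interactions of any order. A single likelihood-ratio identity yields both the mean of the estimator and the second moment of its weights, with no basis expansion or mixed-moment calculation. Consistency needs conditions on the noise and the degrees that the original statement omits. For locally generated noise, maximum degree $d$ and a fixed lower bound on the treatment probabilities, the proof gives consistency in the additive case when $d^3/n\to0$, the range of the original variance bound. Replacing its last step extends this to $d^2/n\to0$, which cannot be weakened on regular graphs.

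**Keywords:** Interference, Counterfactual Distribution, Likelihood Ratio, Bernoulli Design

**Data and Code Availability** No data or code were used.

**Institutional Review Board (IRB)** The work is purely mathematical and involves no human subjects.

## 1. Introduction

A trial that treats some units at random is often meant to predict what would happen if all were treated. When units affect one another, the classical estimator keeps only those whose whole neighbourhood was treated, and its variance can grow exponentially with the degree. Shankar et al. (2025) replace its product of inverse propensities by a sum. Their main result, Theorem 1, says that the resulting estimator of the distribution function is unbiased and pointwise consistent under an additivity assumption. They deduce it from their Theorem 4, which allows interactions of order $\beta$.

Their proof has three parts:

(A) a formula for mixed moments of Bernoulli variables, followed by a binomial summation over subsets;

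(B) a monomial expansion of the conditional distribution function, to which (A) is applied term by term;

(C) for consistency, a variance bound taken from Cortez-Rodriguez et al. (2023).

**Contributions.** We prove both theorems without any of these parts. Raise the treatment probabilities along a straight line from their trial values to one. Under interactions of order $\beta$, the distribution function changes as a polynomial of degree at most $\beta$. The likelihood ratio can therefore be cut off at degree $\beta$, and what remains is the RUMI weight. The same identity, applied to the weight itself, gives its second moment. The whole argument is Appendix A together with the first proof in Appendix B, and it imports nothing beyond the Cauchy–Schwarz and Chebyshev inequalities.

Unbiasedness is proved under the original assumptions alone. Consistency is false under those assumptions alone, as two examples in Section 4 show. The original variance bound tacitly treats the noise as independent across units, and it has order $d^3/n$ for $\beta=1$. Our Theorem 1 covers that setting and also allows noise shared between neighbours. Theorem 3, which the main proof does not need, gains a further factor of $d$ under the same assumptions.

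## 2. Preliminaries

### 2.1. Notation

There are $n$ units with covariates $X$. Given $X$, the treatments $Z_j\in\{0,1\}$ are independent, with known probabilities $p_j=\Pr(Z_j=1\mid X)\ge p>0$. The original estimator has $p_j=p$ for all $j$.

The potential outcome $Y_i(\boldsymbol z)$ depends on $\boldsymbol z$ only through a known neighbourhood $\mathcal N_i$, and $Y_i$ is the observed outcome. Every neighbourhood has at most $d$ members, and every unit lies in at most $d$ neighbourhoods. We take $i\in\mathcal N_i$. If $i$ is left out, read $\mathcal N_i\cup\{i\}$ in the definition of $d$, in A6 below, and wherever A6 is used.

The target is
$$F^1(t)=\frac1n\sum_{i=1}^n\Pr\big(Y_i(\mathbf 1)\le t\big).$$
The network, $d$, $p$ and $F^1$ may vary with $n$. An estimator $\hat F$ is *pointwise consistent* if $\hat F(t)-F^1(t)\to0$ in probability for every $t$.

A function of the treatments has *order $\beta$* if it is a sum of functions that each depend on at most $\beta$ treatments. Here $\beta\ge1$ is an integer.

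### 2.2. Related Work

The additive weight comes from the evaluation of slate recommendations (Swaminathan et al., 2017; Vlassis et al., 2021, Lemma 1). Chaudhari et al. (2024) apply it to additive distribution functions and prove unbiasedness and consistency for independent samples. On networks, Cortez-Rodriguez et al. (2023) develop higher-order weights for the total treatment effect. For that estimand and fixed potential outcomes, Eichhorn et al. (2024) obtain a variance bound of the same order as our Theorem 1.

The closest work, and the shortest network argument we know, is that of Loomba and Eckles (2026, Proposition 3.1, Theorem 5.1 and Corollary 5.2). They take fixed potential outcomes and expand them in the biased Fourier basis. The three proofs compare as follows.

| Step | Shankar et al. | Loomba and Eckles | This paper |
|---|---|---|---|
| Mean | Monomial expansion, mixed moments, binomial sum | Orthonormal basis, Fourier expansion, target means of the basis functions | One likelihood-ratio identity |
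| Second moment of the weight | Inside an imported bound | Parseval's identity | The same identity |
| Sum over units | Inside an imported bound | Count of overlapping neighbourhoods | The same count |

Our saving over Loomba and Eckles is the Fourier apparatus. The final count is standard and is the one they use.

The ideas behind the identity have precedents. Cortez et al. (2022) exploit the fact that mean outcomes are polynomial in the treatment probability. Peng et al. (2025) derive a related estimator by Taylor expansion in these probabilities, and obtaining derivatives from a likelihood ratio is classical (Glynn, 1990). Loomba and Eckles (2026, Section 7) deduce from their Fourier expansion that truncating the weight corresponds to truncating a Taylor series. We obtain that correspondence directly and make it the proof. Evaluating a weight on itself is the usual reproducing-kernel device, and the view of such weights as Riesz representers is due to Harshaw et al. (2022).

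## 3. RUMI

Put $u_j=Z_j/p_j-1$. The weight and the estimator of order $\beta$ are
$$W_i=\sum_{\substack{S\subseteq\mathcal N_i\\ |S|\le\beta}}\ \prod_{j\in S}u_j,
\qquad
\hat F_\beta(t)=\frac1n\sum_{i=1}^n W_i\,\mathbb I\{Y_i\le t\}.$$
For $\beta=1$ the weight is $1+\sum_{j\in\mathcal N_i}u_j$, and $\hat F_1$ is RUMI.

### 3.1. Assumptions

We keep the labels A1–A5 of Shankar et al.

**Additivity (A1) and interactions (A5).** For every $i$, $t$ and $X$, the function
$$f_i(\boldsymbol z)=\Pr(Y_i\le t\mid \boldsymbol Z=\boldsymbol z,X)$$
has order $\beta$ in the treatments of $\mathcal N_i$. This is **A5**, and **A1** is the case $\beta=1$. The summands are unknown and may differ between units.

**Causal assumptions.**

- **A2** (ignorability): $Y(\boldsymbol z)\perp\boldsymbol Z$ given $X$, for every $\boldsymbol z$.
- **A3** (positivity): $0<p_j<1$ for every $j$.
- **A4** (consistency of outcomes): $Y_i=Y_i(\boldsymbol z)$ when $\boldsymbol Z=\boldsymbol z$.

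Together these give $f_i(\mathbf 1)=\Pr(Y_i(\mathbf 1)\le t\mid X)$. The unconditional form of A2 with constant $p_j$ is also covered. In that case $\boldsymbol Z$ is independent of $X$, so we may average A5 over $X$ and then take $X$ to be trivial.

The next assumption is not needed for unbiasedness.

**Local noise (A6).** The data can be generated from independent random elements $\xi_1,\dots,\xi_n$, with $(Z_j,p_j)$ a function of $\xi_j$ and $Y_i$ a function of $(\xi_j)_{j\in\mathcal N_i}$.

With covariates held fixed, A6 covers fixed potential outcomes, and also outcomes that are independent given $\boldsymbol Z$. For the latter, let $\xi_j$ consist of $Z_j$ and a uniform variable used to draw $Y_j$. It also allows a unit's noise, or its independently drawn covariates, to affect its neighbours.

### 3.2. Method

Everything rests on the following identity.

**Proposition 1** *Let $(Z_j)_{j\in\mathcal N}$ be finitely many independent Bernoulli variables with means $p_j\in(0,1)$, and let $W=\sum_{S\subseteq\mathcal N,\,|S|\le\beta}\prod_{j\in S}u_j$. Every function $f$ of order $\beta$ on $\{0,1\}^{\mathcal N}$ satisfies*
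$$\mathbb E[Wf(\boldsymbol Z)]=f(\mathbf 1).$$

For $\beta=1$, the idea is that a straight line equals its tangent. Switch each control unit to treatment independently with probability $s$. The mean of an additive $f$ is then linear in $s$. Its value at $s=0$ is $\mathbb E f$, and its slope is $\mathbb E[f\sum_j u_j]$. The sum of these is its value at $s=1$, where everyone is treated. Appendix A gives the proof for all $\beta$.

**Theorem 1** *Under A2–A5, $\mathbb E\hat F_\beta(t)=F^1(t)$ for every $t$. If A6 also holds, then*
$$\mathbb E\big(\hat F_\beta(t)-F^1(t)\big)^2\le\frac{d^2}{n}\Big(\frac dp\Big)^{\beta},$$
*so $\hat F_\beta$ is pointwise consistent whenever the right side tends to zero.*

The case $\beta=1$ gives Theorem 1 of Shankar et al., and the general case gives their Theorem 4, with the conditions for consistency made explicit. For fixed $p$ and $\beta$ we need $d^{\beta+2}/n\to0$. The general bound quoted in their appendix has order $d^{2\beta+2}/n$.

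**Self-Normalization** Let $\rho_j=Z_j/p_j$ and $m=\frac1n\sum_j\rho_j$. Put $\bar\rho_j=\rho_j/m$, or $\bar\rho_j=0$ if $m=0$. The estimator $\hat F_{\rm WIS}$ is $\hat F_1$ with each $u_j$ replaced by $\bar\rho_j-1$. Their Theorem 2 asserts its consistency, which follows from a direct comparison.

**Theorem 2** *For every $t$, $\mathbb E\big(\hat F_{\rm WIS}(t)-\hat F_1(t)\big)^2\le d^2/(np)$. Hence $\hat F_{\rm WIS}$ is pointwise consistent whenever $\hat F_1$ is and $d^2/(np)\to0$.*

### 3.3. A Sharper Variance Bound

The last step in the proof of Theorem 1 counts pairs of units. Counting sources of randomness instead saves a factor of $d$.

**Theorem 3** *Under A2–A6, for every $t$,*
$$\mathbb E\big(\hat F_\beta(t)-F^1(t)\big)^2\le\frac{d}{n}\Big(\frac dp\Big)^{\beta}.$$
*In particular, under A1–A4 and A6, both $\hat F_1$ and $\hat F_{\rm WIS}$ are pointwise consistent when $d^2/(np)\to0$.*

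The inequality behind this step is the variance drop lemma of Madiman and Barron (2007). We include a proof, using the martingale argument familiar from the Efron–Stein inequality (Boucheron et al., 2013).

## 4. Examples

In each example all $p_j$ equal a fixed $p\in(0,1)$, we take $\beta=1$, and A1–A4 hold.

**A condition on the noise is needed.** Let $\mathcal N_i=\{i\}$. Let every potential outcome equal one common fair coin $\eta\in\{0,1\}$, independent of $\boldsymbol Z$. Then $F^1(0)=1/2$, but $\hat F_1(0)=0$ whenever $\eta=1$. Consistency fails although $d=1$.

**The degree condition of Theorem 3 is exact on regular graphs.** Let all in-degrees and out-degrees equal $d$, and let all outcomes be $0$. Then A6 holds, $F^1(0)=1$, and
$$\hat F_1(0)-1=\frac d{\sqrt n}\cdot\frac1{\sqrt n}\sum_{j=1}^n u_j .$$
The last factor converges in law to a normal variable with variance $(1-p)/p>0$. So the error tends to zero in probability if and only if $d^2/n\to0$.

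**Our variance bounds cannot carry a factor $F^1(t)$.** The bound in Theorem 3 of Shankar et al. has a factor $F(t)$, which ours lack. With $F=F^1$, such a bound fails. Split the units into pairs, let $\mathcal N_i$ be the pair containing $i$, and put $Y_i(\boldsymbol z)=z_i$. Then $F^1(0)=0$. But $\hat F_1(0)$ is $0$ when everyone is treated and $-1$ when no one is, so its variance is positive.

## 5. Conclusion

The RUMI weight is a likelihood ratio cut off at the degree of the model. This one fact gives unbiasedness and the second moment of the weight. With local noise and the stated bounds on the degrees, consistency follows.

**Limitations and Ethical Implications** We assume a known network, independent treatment assignment and a correctly specified order $\beta$. The guarantees are pointwise in $t$. They do not verify additivity, which needs its own justification before the estimator informs clinical decisions.

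## Appendix A. The Weighting Identity

**Proof of Proposition 1**

For $s\in[0,1]$, let $\mathbb E_s$ denote expectation when each $p_j$ is raised to $p_j+s(1-p_j)$. This multiplies the probability of $Z_j=1$ by $1+s(1/p_j-1)$, and that of $Z_j=0$ by $1-s$. In both cases the factor is $1+su_j$, so
$$\mathbb E\Big[f(\boldsymbol Z)\prod_{j\in\mathcal N}(1+su_j)\Big]=\mathbb E_s f(\boldsymbol Z).$$
The right side is a polynomial in $s$ of degree at most $\beta$, because each summand of $f$ involves at most $\beta$ independent treatments, whose probabilities are linear in $s$. Hence the powers of $s$ above $\beta$ in the product contribute nothing to the left side. Delete them and set $s=1$. The product becomes $W$, and the right side becomes $f(\mathbf 1)$. ∎

## Appendix B. Proofs

Fix $t$ and write $V_i=W_i\,\mathbb I\{Y_i\le t\}$.

**Proof of Theorem 1**

*Mean.* Condition on $\boldsymbol Z$ and apply Proposition 1 to $f_i$, with $X$ fixed:
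$$\mathbb E[V_i\mid X]=\mathbb E[W_if_i(\boldsymbol Z)\mid X]=f_i(\mathbf 1)=\Pr(Y_i(\mathbf 1)\le t\mid X).$$
Averaging over $X$ and $i$ gives unbiasedness.

*Second moment.* The weight $W_i$ itself has order $\beta$, so Proposition 1 applies to it too. At $\boldsymbol z=\mathbf 1$ each $u_j$ lies between $0$ and $\theta=1/p-1$. Therefore
$$\mathbb E[V_i^2\mid X]\le\mathbb E[W_i^2\mid X]=W_i(\mathbf 1)\le\sum_{k=0}^{\beta}(d\theta)^k\le(1+d\theta)^\beta\le(d/p)^\beta. \tag{1}$$

*Consistency.* By A6, $V_i$ and $V_k$ are independent unless $\mathcal N_i$ meets $\mathcal N_k$. For each $i$ this leaves at most $d^2$ values of $k$. Each remaining covariance is at most $(d/p)^\beta$, by (1) and Cauchy–Schwarz. So $\operatorname{Var}\hat F_\beta(t)\le (d^2/n)(d/p)^\beta$, and Chebyshev's inequality gives consistency. ∎

**Proof of Theorem 2**

If $m=0$, the two estimators agree. Otherwise, since each $j$ lies in at most $d$ neighbourhoods,
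$$|\hat F_{\rm WIS}(t)-\hat F_1(t)|\le\frac dn\sum_j\rho_j\Big|\frac1m-1\Big|=d\,|1-m|.$$
Given $X$, the $\rho_j$ are independent, with mean $1$ and variance at most $1/p$. Hence $\mathbb E(1-m)^2\le1/(np)$. ∎

**Proof of Theorem 3**

Reveal the $\xi_j$ one at a time, and put
$$\Delta_{ij}=\mathbb E[V_i\mid\xi_1,\dots,\xi_j]-\mathbb E[V_i\mid\xi_1,\dots,\xi_{j-1}].$$
Then $V_i-\mathbb EV_i=\sum_j\Delta_{ij}$, and increments with different $j$ are orthogonal. By A6, $\Delta_{ij}=0$ unless $j\in\mathcal N_i$, which for each $j$ leaves at most $d$ values of $i$. Cauchy–Schwarz and (1) give
$$\operatorname{Var}\sum_iV_i=\sum_j\mathbb E\Big(\sum_i\Delta_{ij}\Big)^2\le d\sum_{i,j}\mathbb E\Delta_{ij}^2=d\sum_i\operatorname{Var}V_i\le nd\,(d/p)^\beta .$$
Divide by $n^2$ and use unbiasedness. The claim for $\hat F_{\rm WIS}$ follows from Theorem 2. ∎
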